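# Cycle-Space Limits of Blind False Data Injection Attacks That Leave No Footprint

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cycle-space detection of blind false data injection attacks (FDIAs) is motivated by the footprint that an imperfectly learned grid model leaves in the cycle residuals. We ask whether this footprint is unavoidable, and we determine which attacks avoid it. In the DC model, an attacker observes finitely many noisy snapshots and does not know the reactances. We show that the forged residuals can have *exactly* their no-attack distribution, for all reactances and all states. As the noise decreases, the flows that can be forged in this way fill an ellipsoid if the topology is unknown, and a Voronoi cell of an algebraic variety if it is known. Requiring only that the footprint tend to zero gives a third set, described by one matrix inequality. All three characterizations are necessary and sufficient, and the sets can differ. On meshed grids with $n$ buses, $O(\log n)$ snapshots suffice to forge any bounded state with zero footprint, whereas subspace attacks need $n-1$. The main tool is a construction of probability densities whose Laplace transform is exactly Gaussian on a prescribed algebraic set.

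## I. Introduction

Grid operators check their measurements by testing them against Kirchhoff's laws. An attacker who knows the measurement Jacobian can add any vector in its column space without changing the outcome of this test [1].

Blind attacks replace the Jacobian by an estimate. Early constructions learn its column space from historical data [2], [3], and the effect of a finite training set has been quantified for particular attacks [4], [5]. More recent work describes stealth through the exact measurement manifold [6], and shows that knowing all stealthy DC attacks is equivalent to knowing the weighted cycle space [7]. Learned attacks can also expose themselves by containing too little noise [8]. None of these works determines what an arbitrary attacker can do with a finite noisy record.

Li et al. [9] introduced the Cycle-Space Detector (CSD), which tests the voltage law on each cycle. They argue that their autoencoder attacker learns the null space only approximately and therefore leaves a footprint. This raises a question: *must every blind attack leave a footprint, and if not, which flows can be forged without one?*

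Replay leaves no footprint in a fresh residual test. Neither does mixing recorded snapshots and topping up the noise. To leave the span of the record, however, the attacker must use estimated reactances. The estimation error is then non-Gaussian, with a law that depends on the unknown parameters. One might expect exact stealth to end there. We show that it does not, and we find where it ends (Theorem 1).

The proof rests on a general result (Theorem 2). A Gaussian density can be deformed so that its exponential tilts move by a macroscopic distance, while its Laplace transform stays exactly the same on an algebraic set.

Several ingredients have precedents. Mixing and adding noise is the model-based attack of [10], applied here across time. Our vanishing-footprint criterion is a local form of the comparison of linear normal experiments [11] and is related to sample amplification [12]. Wijsman [13] enforced exact distributional identities by applying polynomial differential operators to test functions; see also [14]. The difficulty here is to keep such a perturbation nonnegative when it moves almost all the mass. We do so with a WKB-type transport equation [15]. We also use data fission [16] and the notion of a Voronoi cell of a variety [17]. To our knowledge, Theorem 1(b) and Theorems 2 and 3 have no earlier counterpart.

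Section II fixes the model, and Section III states the characterization. Section IV describes the attacks, Section V treats three cases analytically, and Section VI concludes. The longer proofs are in the Appendix.

## II. Preliminaries

Let $\mathcal G$ be a 2-connected oriented graph with $n\ge3$ buses and $m$ metered branches. Let $A\in\mathbb R^{m\times n}$ be its incidence matrix. The columns of $C$ are the signed indicators $\zeta_c$ of a cycle basis. For reactances $p>0$, put $D_p=\operatorname{diag}(p)$ and $H=D_p^{-1}A$. The flow space and the weighted cycle space are
$$L_p=\operatorname{Col}(H)=\ker(C^TD_p),\qquad L_p^\perp=\operatorname{Col}(D_pC).$$
Let $P_p$ and $\Pi_p$ be the respective orthogonal projectors. These definitions also make sense for any real $p$ without zero entries.

We write $\odot$ for the entrywise product and $\|\cdot\|$ for the Frobenius norm. The pairing $\langle B,B'\rangle=\operatorname{tr}(B^TB')$ involves no complex conjugation. If the columns of $B$ lie in $L_p$, the formula $\Pi_q=D_qC(C^TD_q^2C)^{-1}C^TD_q$ gives
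$$\Pi_{p\odot(1+\delta)}B=\Pi_pD_\delta B+O(\|\delta\|^2),\qquad \|\Pi_pD_\delta B\|^2=\delta^T(\Pi_p\odot BB^T)\delta .\tag{1}$$

A *record* is a matrix $M=HX\in\mathbb R^{m\times T}$ of clean snapshots. The attacker observes
$$Z=M+\sigma E .$$
Throughout, $E,E',E''$ are independent matrices of independent standard normal entries. We write $\mathbb P_M$ for probability under this model, for any real mean matrix $M$.

A record is *regular* if $C^TD_qM=0$ only for multiples $q$ of $p$. A regular record thus determines $L_p$. Every record that spans $L_p$ is regular, because it determines $p$ up to scale on each cycle and any two branches share a cycle. Much shorter records can be regular too.

**Definition 1 (Footprint).** A *blind attack* is a randomized map from $Z$ to forged measurements $Y\in\mathbb R^{m\times N}$. It may depend on $\sigma$, but not on $p$ or $X$. Its *footprint* on $\mathcal G$ is
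$$\sup_{p>0,\,X}\ d_{\rm TV}\big(\Pi_pY,\ \sigma\Pi_pE'\big),\tag{2}$$
where $d_{\rm TV}$ is the total variation distance between the laws.

With zero footprint, every test on the cycle residuals of $Y$ has detection probability equal to its false-alarm probability. This includes the chi-square detector, the CSD with exact null vectors and any cycle basis, and tests across time. Any snapshot that the operator tests jointly with the forged ones must be counted as a column of $Y$.

**Definition 2 (Target).** A *target* is a continuous map $\Phi:\mathcal K\to\mathbb R^{m\times N}$ on a compact set $\mathcal K$ of regular records. A family of attacks $(Y_\sigma)_{\sigma>0}$ *realizes* $\Phi$ if $Y_\sigma\to\Phi(M)$ in $\mathbb P_M$-probability as $\sigma\to0$, uniformly over $M\in\mathcal K$.

For example, $\Phi(M)$ may be the last snapshot plus $Hu$, for a fixed state bias $u$ and a fixed normalization of $p$. The limit $\sigma\to0$ at fixed $T$ is also the regime of the first-order analysis in [9].

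## III. Reach of Blind FDIA Against Cycle-Space Detection

### A. Three Sets of Forgeries

We pair each possible record with the cycle tests that annihilate it. Negative and complex reactances must be included, because exact stealth extends to them by analytic continuation.

**Definition 3 (Record–test variety).** Let $\mathcal W$ be the set of real points $(\Omega,\Xi)$ in the closure of
$$\big\{(D_q^{-1}AX,\ D_qCU):\ q\in(\mathbb C\setminus0)^m,\ X\in\mathbb C^{n\times T},\ U\in\mathbb C^{(m-n+1)\times N}\big\}.\tag{3}$$

The image of a morphism of complex varieties has the same Euclidean and Zariski closures [18, Ch. I]. Hence $\mathcal W$ is the common zero set of finitely many real polynomials. It is invariant under scaling of $\Xi$, and $\Xi^T\Omega=0$ on it.

For a regular record $M$ with reactances $p$, define three subsets of $\mathbb R^{m\times N}$:
$$\begin{aligned}
\operatorname{Ell}(M)&=\{M':\ M'M'^T\preceq MM^T\},\\
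\operatorname{Vor}(M)&=\{M':\ \langle M',\Xi\rangle\le\|M-\Omega\|\,\|\Xi\|\ \text{ for all }(\Omega,\Xi)\in\mathcal W\},\\
\operatorname{Spec}(M)&=\{M':\ \Pi_pM'=0,\ \ \Pi_p\odot M'M'^T\preceq\Pi_p\odot MM^T\}.
\end{aligned}$$
The first is an ellipsoid when $N=1$. The second is a Voronoi cell: by scaling $\Xi$, its condition says that $(M,0)$ is a nearest point of $\mathcal W$ to $(M,M')$. The third is a spectrahedron. By (1), it says that the forgery carries no more Fisher information about the reactances than the record does.

These sets are nested:
$$\operatorname{Ell}(M)\subseteq\operatorname{Vor}(M)\subseteq\operatorname{Spec}(M).\tag{4}$$
Indeed, if $M'\in\operatorname{Ell}(M)$, then $M'=M\Theta$ for the contraction $\Theta=M^+M'$. Thus $\langle M',\Xi\rangle=\langle(M-\Omega)\Theta,\Xi\rangle$ on $\mathcal W$, which gives the first inclusion. If $M'\in\operatorname{Vor}(M)$, the choice $(\Omega,\Xi)=(P_qM,\Pi_qM')$ gives
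$$\|\Pi_qM'\|\le\|\Pi_qM\|\qquad\text{for all }q\in(\mathbb R\setminus0)^m.\tag{5}$$
Taking $q=p$, and then letting $q\to p$ in (1), gives the second.

### B. Exact Characterization

**Theorem 1 (Reach of Blind FDIA).** *A target $\Phi$ can be realized by attacks*

*(a) whose footprint is zero for every $\sigma$, simultaneously on all 2-connected graphs with $m$ labelled oriented branches, if and only if $\Phi(M)\in\operatorname{Ell}(M)$ for all $M\in\mathcal K$;*

*(b) whose footprint on $\mathcal G$ is zero for every $\sigma$, if and only if $\Phi(M)\in\operatorname{Vor}(M)$ for all $M\in\mathcal K$;*

*(c) whose footprint on $\mathcal G$ tends to zero with $\sigma$, if and only if $\Phi(M)\in\operatorname{Spec}(M)$ for all $M\in\mathcal K$.*

*In each case the attacks can be chosen so that, uniformly on $\mathcal K$, $Y_\sigma$ is within total variation $o(1)$ of $\tilde M+\sigma E'$. Here $\tilde M$ has columns in $L_p$, is independent of $E'$, and tends to $\Phi(M)$.*

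The proof is in Appendix E. The last assertion says that the whole output, and not only its residual, is asymptotically a genuine noisy measurement of the same grid.

The obstruction in part (b) also holds without any limit. Let $Q$ be the standard normal upper tail.

**Proposition 1 (Bound at Every Noise Level).** *Fix $\sigma>0$. Suppose the distance in (2) is zero for all $X$ and all $p$ in some nonempty open set. Then, for every real $M$, every $(\Omega,\Xi)\in\mathcal W$ with $\|\Xi\|=1$, and every $t\in\mathbb R$,*
$$\mathbb P_M\big(\langle\Xi,Y\rangle>\|M-\Omega\|+\sigma t\big)\le Q(t).$$
*In particular, $\mathbb E_MY\in\operatorname{Vor}(M)$ for every regular record $M$.*

The proof is in Appendix A. Knowing every reactance to within a tolerance, however small, therefore does not enlarge the zero-footprint reach.

## IV. Construction of Zero-Footprint Attacks

### A. Residual Feedback

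Let $\mathcal U\subseteq\mathbb R^d$. Call a function *$\mathcal U$-admissible* on an open set if it is a finite sum $\sum_jf_j\psi_j$ there, where the $f_j$ are real polynomials vanishing on $\mathcal U$ and the $\psi_j$ are smooth. Put $\mathcal W^+=\mathcal W\cup\{\Xi=0\}$.

**Proposition 2 (Residual Feedback).** *Let $M_0$ be regular, let $0<b<1$, and let $M_0'\in b\operatorname{Spec}(M_0)$. There is a smooth map $F$, defined near $M_0$ in $\mathbb R^{m\times T}$, such that:*

1. *$F(M_0)=M_0'$, and $\Gamma=dF_{M_0}$ has operator norm at most $b$.*
2. *For every $p>0$, $\Pi_pM=0$ implies $\Pi_pF(M)=0$.*
3. *The function $\langle F(\Omega),\Xi\rangle$ is $\mathcal W^+$-admissible near $(M_0,0)$.*

The proof is in Appendix B. The map is
$$F(Z)=P_{\pi(Z)}M_0'+\Gamma\big(\Pi_{\pi(Z)}Z\big),\tag{6}$$
where $\pi(Z)$ estimates the reactances. Like the attack in [9], it feeds the attacker's own reconstruction residual back into the output. Here the feedback cancels the avoidable part of the estimation error. Adding suitable Gaussian noise then makes the footprint tend to zero.

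### B. Exact Removal of the Footprint

To remove the footprint entirely, we construct the joint density of $(Z,Y)$ directly. Zero footprint is guaranteed if its Laplace transform is Gaussian on $\mathcal W$. The following result supplies such densities and does not involve power systems.

**Theorem 2 (Exact Gaussian Interpolation).** *Let $0\in\mathcal U\subseteq\mathbb R^d$. Let $\psi$ be compactly supported and $\mathcal U$-admissible on $\mathbb R^d$, with $I+\nabla^2\psi\succ0$ everywhere. There are positive probability densities $\rho_h$, $0<h\le1$, with two properties.*

1. *For every $x\in\mathcal U$, the tilt $\rho_h^x(u)=e^{(\langle x,u\rangle-\|x\|^2/2)/h}\rho_h(u)$ has total mass exactly one.*
2. *If $u$ has density $\rho_h^x$, then $(u-x-\nabla\psi(x))/\sqrt h$ converges in total variation to $\mathcal N(0,I+\nabla^2\psi(x_0))$ as $h\to0$ and $x\to x_0$ within $\mathcal U$.*

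The proof is in Appendix C. The Voronoi condition is what allows a suitable $\psi$ to exist.

**Proposition 3 (Convex Extension).** *Let $\mathcal U\subseteq\mathbb R^d$ be a real algebraic set, and let $x_0\in\mathcal U$, $v\in\mathbb R^d$ and $0<b<a<1$. Suppose that*
$$\langle v,x-x_0\rangle\le\tfrac b2\|x-x_0\|^2\qquad(x\in\mathcal U).\tag{7}$$
*Let $\varphi$ be $\mathcal U$-admissible near $x_0$ and satisfy, near $x_0$,*
$$\varphi(x)\ge g(x):=\langle v,x-x_0\rangle-\tfrac a2\|x-x_0\|^2 .\tag{8}$$
*Then some $\psi$ satisfying the hypotheses on $\psi$ in Theorem 2 equals $\varphi$ near $x_0$.*

The proof is in Appendix D.

## V. Case Studies

### A. Meshed Grids

On a ring, $\Pi_p=ww^T$ for a vector $w$ without zero entries, so the three sets in (4) coincide. Short cycles make the Voronoi cell much larger than the ellipsoid.

Let $\mathcal C$ be a family of cycles such that any two branches sharing a bus lie on a common member of $\mathcal C$. Suppose each member has at most $\ell$ branches and each branch lies on at most $\nu$ members. On a square lattice, the boundaries of unit squares and of dominoes give $\ell=6$ and $\nu=8$. Put $\gamma=p_{\max}/p_{\min}$, and let $M_c$ denote the rows of $M$ on the cycle $c$.

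**Theorem 3 (Reach on Meshed Grids).** *Suppose that, for every $c\in\mathcal C$, the $(|c|-1)$-th largest singular value of $M_c$ is at least $s_*>0$. Then the record $M$ is regular. Moreover, $HX'\in\operatorname{Vor}(M)$ whenever every row of $X'\in\mathbb R^{n\times N}$ has norm at most*
$$R=\frac{p_{\min}\,s_*}{\gamma\sqrt{8\ell\nu}}.$$

**Corollary 1 (Logarithmically Many Snapshots).** *Let the states be independent standard normal vectors, as in [9], and let $T\ge8\ell+16\log(|\mathcal C|/\alpha)$. With probability at least $1-\alpha$, the record is regular and, for $N=1$,*
$$\operatorname{Vor}(M)\supseteq\Big\{Hx':\ \|x'\|_\infty\le\frac{\sqrt T}{\gamma^2\sqrt{2\ell^3\nu}}\Big\}.$$

Both proofs are in Appendix F. For bounded $\ell,\nu,\gamma$, a record of $O(\log n)$ snapshots thus reaches all states of bounded maximum norm with zero footprint. By contrast, if $T<n-1$ and $x'$ is a fixed nonconstant state, then almost surely $Hx'\notin\operatorname{Col}(M)$. That target is then out of reach both for subspace attacks and for the attacks of Theorem 1(a).

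### B. Zero Versus Vanishing Footprint

Take two triangles sharing a branch $g$, with unit reactances and cycle equations $z_g+z_{e_i}+z_{f_i}=0$ for $i=1,2$. Use the coordinates $y_0=-z_g$ and $y_i=z_{e_i}-z_{f_i}$ on $L_p$. Let $M$ consist of the snapshots $(\frac14,0,0)$, $(0,1,0)$, $(0,0,1)$, and let $M'=(0,t,t)$.

A vector with cycle sums $r_1,r_2$ has squared residual $(3r_1^2+3r_2^2-2r_1r_2)/8$. For $z\in L_p$, the cycle sums of $D_\delta z$ are $a_iy_0+b_iy_i$, where $a_i,b_i$ range freely as $\delta$ varies. The binding case is $a_1=a_2=0$. So $M'\in\operatorname{Spec}(M)$ exactly when
$$t^2(3b_1^2+3b_2^2-2b_1b_2)\le3b_1^2+3b_2^2\qquad\text{for all }b_1,b_2,$$
that is, when $|t|\le\sqrt3/2$.

Now apply (5) with $q=(q_g,1,-1,-1,1)$ on $(g,e_1,f_1,e_2,f_2)$, and let $q_g\to\infty$. Then $\|\Pi_qz\|^2\to y_0^2+(y_1+y_2)^2/4$. Hence $M'\in\operatorname{Vor}(M)$ forces $t^2\le\frac1{16}+\frac12$, or $|t|\le3/4$. The forgery with $t=0.8$ can therefore be realized with vanishing footprint, but not with zero footprint.

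### C. Testing Against the Archive

The characterization also shows when a footprint is unavoidable.

**Corollary 2 (Limits on the Attacker).** *Let $M'=\Phi(M)$ for a target realized with vanishing footprint.*

1. *On every branch $e$, the rows satisfy $\|M'_e\|\le\|M_e\|$.*
2. *If $M=[M_1,z]$ and $M'=[M_1,z']$, where the snapshot $z$ has no zero entry, then $z'=tz$ with $|t|\le1$.*

*Proof.* For item 1, compare diagonal entries in the definition of $\operatorname{Spec}(M)$ and use $(\Pi_p)_{ee}>0$.

For item 2, the contribution of $M_1$ cancels, so $\|\Pi_pD_\delta z'\|\le\|\Pi_pD_\delta z\|$ for all $\delta$. Take $\delta=y/z$ entrywise, with $y\in L_p$. The right side is zero, so $D_{z'/z}$ maps $L_p$ into itself. Regularity makes $z'/z$ constant, and item 1 bounds the constant. ∎

Item 1 shows that the order $\sqrt T$ in Corollary 1 is optimal. Item 2 concerns an operator who tests the current snapshot jointly with everything the attacker has observed. Only a uniform rescaling of the current flows can then have vanishing footprint.

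## VI. Conclusion and future work

Learning a grid imperfectly does not force an attacker to leave a footprint. It confines the attacker to a convex set of forgeries, which Theorem 1 identifies for three notions of stealth.

The results assume one biconnected block, known Gaussian noise, and control of all its meters after the record has been observed. Zero footprint and Proposition 1 hold at every noise level. Accuracy of the forgery is proved only as $\sigma\to0$ on a fixed grid, and we do not claim that the zero-footprint attack is efficiently computable. Rates uniform in the grid size, the complexity of membership in $\operatorname{Vor}(M)$, and the AC model remain open.

## References

[1] Y. Liu, P. Ning, and M. K. Reiter, "False data injection attacks against state estimation in electric power grids," *ACM Trans. Inf. Syst. Secur.*, vol. 14, 2011.

[2] J. Kim, L. Tong, and R. J. Thomas, "Subspace methods for data attack on state estimation: A data driven approach," *IEEE Trans. Signal Process.*, vol. 63, 2015.

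[3] Z.-H. Yu and W.-L. Chin, "Blind false data injection attack using PCA approximation method in smart grid," *IEEE Trans. Smart Grid*, vol. 6, 2015.

[4] S. Lakshminarayana, A. Kammoun, M. Debbah, and H. V. Poor, "Data-driven false data injection attacks against power grids: A random matrix approach," arXiv:2002.02519.

[5] K. Sun, I. Esnaola, A. M. Tulino, and H. V. Poor, "Learning requirements for stealth attacks," arXiv:1902.08222.

[6] C. Xiao and Y. Weng, "Limits of residual-based detection for physically consistent false data injection," arXiv:2602.10162.

[7] X. Li, C. Xiao, J. Cohen, A. Elyashar, Y. Weng, and R. Puzis, "Blind false data injection attacks on power system state estimation: From DC cycle spaces to AC cycle manifolds," arXiv:2609.10631.

[8] Y. Liu, H. Wu, and B. Liu, "Exposing noise-deficiency signatures of deep learning-based false data injection attacks through AC state estimation," arXiv:2610.31799.

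[9] X. Li, C. Xiao, J. Cohen, A. Elyashar, Y. Weng, and R. Puzis, "Cycle-space informed detection of autoencoded blind false data injection attacks on power systems," arXiv:2605.28912.

[10] Z. Guo, D. Shi, K. H. Johansson, and L. Shi, "Optimal linear cyber-attack on remote state estimation," *IEEE Trans. Control Netw. Syst.*, vol. 4, 2017.

[11] O. H. Hansen and E. N. Torgersen, "Comparison of linear normal experiments," *Ann. Statist.*, vol. 2, 1974.

[12] B. Axelrod, S. Garg, V. Sharan, and G. Valiant, "Sample amplification: Increasing dataset size even when learning is impossible," in *Proc. ICML*, 2020.

[13] R. A. Wijsman, "Incomplete sufficient statistics and similar tests," *Ann. Math. Statist.*, vol. 29, 1958.

[14] Yu. V. Linnik, *Statistical Problems with Nuisance Parameters*. AMS, 1968.

[15] M. Zworski, *Semiclassical Analysis*. AMS, 2012.

[16] J. Leiner, B. Duan, L. Wasserman, and A. Ramdas, "Data fission: Splitting a single data point," arXiv:2112.11079.

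[17] D. Cifuentes, K. Ranestad, B. Sturmfels, and M. Weinstein, "Voronoi cells of varieties," *J. Symbolic Comput.*, vol. 109, 2022.

[18] D. Mumford, *The Red Book of Varieties and Schemes*, 2nd ed. Springer, 1999.

[19] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

## Appendix

### A. Bound at Every Noise Level

*Proof of Proposition 1.* Put $h=\sigma^2$. For $p$ in the given open set and real $\Omega=D_p^{-1}AX$, $\Xi=D_pCU$, the hypothesis gives $\mathbb E_\Omega e^{\langle\Xi,Y\rangle/h}=e^{\langle\Xi,\Xi\rangle/2h}$. Changing measure to $\mathbb P_0$, this reads
$$\mathbb E_0\,e^{(\langle\Omega,Z\rangle+\langle\Xi,Y\rangle)/h}=e^{(\langle\Omega,\Omega\rangle+\langle\Xi,\Xi\rangle)/2h}.\tag{A.1}$$

Fix a branch $e$ and a cycle $c$ through it. Choose $p,p'$ in the open set that differ only at $e$. Under $\mathbb P_0$, both $(p\odot\zeta_c)^TY$ and $(p'\odot\zeta_c)^TY$ are Gaussian, and their difference is a nonzero multiple of row $e$ of $Y$. By Hölder's inequality, $(Z,Y)$ has all exponential moments. The left side of (A.1) is therefore entire.

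Substitute the parametrization (3). Both sides of (A.1) become holomorphic in $(q,X,U)$ on a connected domain, and they agree on an open subset of its real points. They agree everywhere, and by continuity (A.1) holds on $\mathcal W$. Scaling $\Xi$ shows that, for $(\Omega,\Xi)\in\mathcal W$ with $\|\Xi\|=1$, the variable $\langle\Xi,Y\rangle$ is $\mathcal N(0,\sigma^2)$ under $\mathbb P_\Omega$.

The event in the statement is thus a randomized test based on $Z$, of level $Q(\|M-\Omega\|/\sigma+t)$ under $\mathbb P_\Omega$. By the Neyman–Pearson lemma, its probability under $\mathbb P_M$ is at most $Q(t)$. Integrating gives $\langle\Xi,\mathbb E_MY\rangle\le\|M-\Omega\|$. ∎

### B. Residual Feedback

*Proof of Proposition 2.* Let $p_0$ be the reactances of $M_0$, and write $\Pi=\Pi_{p_0}$. Regard $C^TD_q\Omega=0$ as a linear system in $q$. Choose $m-1$ of its equations that are independent at $\Omega=M_0$. Let $\pi(\Omega)$ be their vector of signed maximal minors, scaled so that $\pi(M_0)=p_0$.

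The map $\pi$ is polynomial and is positive near $M_0$. Whenever $q\ne0$ solves the system, even over $\mathbb C$, the vector $\pi(\Omega)$ is a multiple of $q$, possibly zero.

By (1), $\|\Pi D_\delta M_0'\|\le b\|\Pi D_\delta M_0\|$ for all $\delta$. Hence
$$\Gamma(\Pi D_\delta M_0)=\Pi D_\delta M_0'$$
defines a linear map of norm at most $b$ on a subspace of $\mathbb R^{m\times T}$. Extend it by zero on the orthogonal complement. Then $\Gamma(\Pi\Delta)=\Gamma(\Delta)$ for all $\Delta$. Define $F$ by (6).

Write $\pi(M_0+\Delta)=p_0\odot(1+\delta)$, so that $\delta=O(\|\Delta\|)$. By (1),
$$\begin{aligned}F(M_0+\Delta)&=M_0'-\Pi D_\delta M_0'+\Gamma(\Pi D_\delta M_0+\Pi\Delta)+O(\|\Delta\|^2)\\&=M_0'+\Gamma(\Delta)+O(\|\Delta\|^2).\end{aligned}$$
This proves item 1. If $\Pi_pM=0$, then $\pi(M)$ is proportional to $p$, so $F(M)=P_pM_0'$. This proves item 2.

The entries of
$$G_1=C^TD_{\pi(\Omega)}\Omega,\qquad G_2=A^T\operatorname{adj}(D_{\pi(\Omega)})\,\Xi$$
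are real polynomials vanishing on (3), hence on $\mathcal W$. Near $M_0$, the matrix $\Pi_{\pi(\Omega)}\Omega$ is a smooth matrix times $G_1$. Likewise $P_{\pi(\Omega)}\Xi$ is a smooth matrix times $G_2$, since $P_q=D_q^{-1}A(A^TD_q^{-2}A)^+A^TD_q^{-1}$. Therefore
$$\langle F(\Omega),\Xi\rangle=\langle M_0',P_{\pi(\Omega)}\Xi\rangle+\langle\Gamma(\Pi_{\pi(\Omega)}\Omega),\Xi\rangle$$
is a smooth combination of entries of $G_2$ and of products of an entry of $G_1$ with an entry of $\Xi$. All these polynomials vanish on $\mathcal W^+$, which proves item 3. ∎

### C. Exact Gaussian Interpolation

*Proof of Theorem 2.* Write $\psi=\sum_jf_j\psi_j$. After multiplying by a cutoff, we may assume that all $\psi_j$ are supported in one closed ball $B$.

*Step 1: a path of convex functions.* For $s\in[0,1]$, put $\Lambda_s(x)=\|x\|^2/2+s\psi(x)$. For some $K\ge1$ we have $K^{-1}I\preceq\nabla^2\Lambda_s\preceq KI$ everywhere. The Legendre transform $S_s$ of $\Lambda_s$ is smooth in $(s,u)$ and satisfies
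$$\nabla S_s=(\nabla\Lambda_s)^{-1},\qquad\partial_sS_s=-\psi\circ\nabla S_s .$$
The map $\nabla S_s$ is the identity outside $B$, so $a_{j,s}=\psi_j\circ\nabla S_s$ is supported in $B$. Define
$$\mathcal D_sw=\sum_jf_j(-h\nabla)(a_{j,s}w).$$
For every smooth $w$ and every $x\in\mathcal U$, integration by parts gives
$$\int e^{\langle x,u\rangle/h}\,\mathcal D_sw\,du=\sum_jf_j(x)\int e^{\langle x,u\rangle/h}a_{j,s}w\,du=0.\tag{A.2}$$

*Step 2: the transport equation.* For smooth $\beta$,
$$\begin{aligned}e^{S_s/h}\mathcal D_s(\beta e^{-S_s/h})&=\sum_jf_j(\nabla S_s-h\nabla)(a_{j,s}\beta)\\&=(\psi\circ\nabla S_s)\beta+h(V_s\cdot\nabla\beta+c_s\beta)+h^2\mathcal R_{s,h}\beta .\end{aligned}\tag{A.3}$$
Here $V_s$ and $c_s$ are smooth, real, independent of $h$, and supported in $B$. The differential operator $\mathcal R_{s,h}$ is polynomial in $h$, with smooth coefficients supported in $B$.

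Let $\beta_s$ solve
$$\partial_s\beta_s=V_s\cdot\nabla\beta_s+c_s\beta_s,\qquad\beta_0=1.$$
Along the flow of $-V_s$, the solution is the exponential of the integral of $c_s$. It is therefore smooth, positive, and equal to one outside $B$. Put
$$w_s=(2\pi h)^{-d/2}\beta_se^{-S_s/h}.$$
Then $w_0$ is the density of $\mathcal N(0,hI)$, and (A.3) gives
$$h^{-1}\mathcal D_sw_s=\partial_sw_s+h\,r_sw_s,\qquad r_s=\mathcal R_{s,h}\beta_s/\beta_s .$$
By compactness, $|r_s|\le K_0$ for a constant independent of $s$, $u$ and $h\le1$.

*Step 3: positivity and exactness.* Define
$$\rho_h=w_0+\int_0^1e^{-K_0hs}\,h^{-1}\mathcal D_sw_s\,ds .$$
Integration by parts in $s$ yields
$$\rho_h=e^{-K_0h}w_1+h\int_0^1e^{-K_0hs}(K_0+r_s)\,w_s\,ds>0.\tag{A.4}$$
By (A.2), $\rho_h$ and $w_0$ have the same integral against $e^{\langle x,u\rangle/h}$ for every $x\in\mathcal U$. This proves item 1. The case $x=0$ shows that $\rho_h$ is a probability density.

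*Step 4: the tilted law.* For $x\in\mathcal U$ we have $\psi(x)=0$, so $\Lambda_s(x)=\|x\|^2/2$. The function $S_s(u)-\langle x,u\rangle+\|x\|^2/2$ thus has minimum zero at $u=\nabla\Lambda_s(x)$. By strong convexity it is at least $\|u-\nabla\Lambda_s(x)\|^2/2K$. The tilts of all the $w_s$ therefore have uniformly bounded mass, and the integral term of (A.4) contributes mass $O(h)$ to $\rho_h^x$.

In the variable $y=(u-\nabla\Lambda_1(x))/\sqrt h$, the tilt of $w_1$ is dominated by a constant times $e^{-\|y\|^2/2K}$. By Taylor's formula, it converges pointwise to a constant times $\exp(-\frac12y^T[\nabla^2\Lambda_1(x_0)]^{-1}y)$. Dominated convergence gives convergence in $L^1$. Since $\rho_h^x$ has mass one, the limit is the normalized Gaussian density. This proves item 2. ∎

### D. Convex Extension

*Proof of Proposition 3.* Let $O$ be an open neighborhood of $x_0$ on which $\varphi$ is admissible and $k=\varphi-g\ge0$. Note that $k(x_0)=0$. Fix a smooth cutoff $0\le\chi\le1$, compactly supported in $O$ and equal to one near $x_0$.

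Apply Taylor's formula to $0\le k(x-t\nabla k(x))$, with a small fixed $t>0$. This gives a constant $K$ such that
$$\|\nabla k\|^2\le Kk\qquad\text{on }\operatorname{supp}\chi.\tag{A.5}$$

For $\eta>0$, choose a smooth convex function $\theta$ such that $\theta=0$ on $(-\infty,-\eta]$, $\theta'=1$ on a neighborhood of $[0,\infty)$, and $|t|\theta''(t)\le\eta$. This is possible because $\int_0^\eta dt/t$ diverges. Set
$$\psi=\theta(g)-\chi\,\theta(-k).$$
This function is compactly supported. Near $x_0$ it equals $g+k=\varphi$.

*Admissibility.* Since $g=\varphi-k$,
$$\psi=\varphi\,\chi\int_0^1\theta'(t\varphi-k)\,dt+(1-\chi)\,\theta(g).$$
The first term is admissible. By (7), $g\le-\frac{a-b}2\|x-x_0\|^2$ on $\mathcal U$. For small $\eta$, the compact support of the second term therefore misses $\mathcal U$. That term is then a smooth multiple of the sum of squares of the defining polynomials of $\mathcal U$.

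*Convexity.* We have $\nabla^2[\theta(g)]=\theta''(g)\nabla g\nabla g^T-a\theta'(g)I\succeq-aI$. The term $\chi\theta(-k)$ is supported in $J_\eta=\{k\le\eta\}\cap\operatorname{supp}\chi$. There, by (A.5), $\theta(-k)$ is at most $\eta$ and its gradient has norm at most $\sqrt{K\eta}$. Also,
$$-\nabla^2[\theta(-k)]=\theta'(-k)\nabla^2k-\theta''(-k)\nabla k\nabla k^T\succeq\theta'(-k)\nabla^2k-K\eta I .$$
As $\eta\to0$, the compact sets $J_\eta$ decrease to a set of minimizers of $k$, where $\nabla^2k\succeq0$. Hence $\nabla^2k\succeq-o(1)I$ uniformly on $J_\eta$. Altogether $\nabla^2\psi\succeq-(a+o(1))I$, which suffices for small $\eta$. ∎

### E. Reach of Blind FDIA

*Proof of Theorem 1.*

*Necessity in (b).* Take $t=\sigma^{-1/2}$ in Proposition 1 and let $\sigma\to0$.

*Necessity in (a).* Every unit vector $w\in\mathbb R^m$ without zero entries spans the weighted cycle space of a suitably oriented ring with reactances $|w_e|$. Apply Proposition 1 to this ring, with $\Omega=(I-ww^T)M$ and $\Xi=wy^T$ for unit vectors $y$. In the limit, $\|w^T\Phi(M)\|\le\|w^TM\|$. Such $w$ are dense in the sphere, so $\Phi(M)\in\operatorname{Ell}(M)$.

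*Necessity in (c).* Put $M'=\Phi(M)$. Since $\Pi_pY_\sigma/\sigma$ is tight, $\Pi_pM'=0$. Fix $\delta$, and let $q=p\odot(1+\sigma\delta)$ and $\Omega=P_qM$. Consider the statistic
$$\Pi_qY_\sigma/\sigma=\Pi_pY_\sigma/\sigma+\sigma^{-1}(\Pi_q-\Pi_p)Y_\sigma .$$
Under $\mathbb P_\Omega$ it converges in law to $\Pi_pE'$, because the footprint tends to zero. Under $\mathbb P_M$ it converges in law to $\Pi_pE'+\Pi_pD_\delta M'$, by (1).

The two laws of $Z$ are at total variation distance $1-2Q(\|\Pi_qM\|/2\sigma)$, and $\|\Pi_qM\|/\sigma\to\|\Pi_pD_\delta M\|$. Total variation cannot increase under randomized maps and is lower semicontinuous under weak limits. Hence
$$1-2Q\big(\|\Pi_pD_\delta M'\|/2\big)\le1-2Q\big(\|\Pi_pD_\delta M\|/2\big).$$
Since $\delta$ is arbitrary, (1) gives $M'\in\operatorname{Spec}(M)$.

*Sufficiency: local attacks.* Fix $M_0\in\mathcal K$ and $0<b<1$, and put $M_0'=b\Phi(M_0)$. In each case we find a continuous $F$ near $M_0$, with $F(M_0)=M_0'$ and with property 2 of Proposition 2, and an attack such that, under $\mathbb P_M$,
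$$d_{\rm TV}\big(Y,\ F(M)+\sigma E'\big)\to0\qquad\text{as }(M,\sigma)\to(M_0,0).\tag{A.6}$$
In cases (a) and (b), the attack will also have zero footprint in the required sense.

(a) Write $M_0'=M_0\Theta$ with $\Theta$ a contraction. Put $F(M)=M\Theta$ and
$$Y=Z\Theta+\sigma E'(I-\Theta^T\Theta)^{1/2}.$$
For every $M$, the output has exactly the law of $M\Theta+\sigma E'$. Its footprint is zero on every graph.

(b) By (4), Proposition 2 supplies $F$. Apply Proposition 3 with
$$x=(\Omega,\Xi),\quad\mathcal U=\mathcal W^+,\quad x_0=(M_0,0),\quad v=(0,M_0'),\quad\varphi=\langle F(\Omega),\Xi\rangle,$$
and any $a\in(b,1)$. Condition (7) holds on $\mathcal W$ because $M_0'\in b\operatorname{Vor}(M_0)$, and it is trivial on $\{\Xi=0\}$. Condition (8) holds because $\|F(\Omega)-M_0'\|\le a\|\Omega-M_0\|$ near $M_0$.

Theorem 2, with $h=\sigma^2\le1$, now gives a density $\rho_h$ in $u=(Z,Y)$. Its item 1 on $\{\Xi=0\}$ says that the $Z$-marginal is $\mathcal N(0,hI)$. Let the attack draw $Y$ from the conditional density $\rho_h(\cdot\mid Z)$. Under $\mathbb P_\Omega$, the pair $(Z,Y)$ then has density $\rho_h^{(\Omega,0)}$. Item 1 on $\mathcal W$ gives
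$$\mathbb E_\Omega e^{\langle\Xi,Y\rangle/h}=e^{\|\Xi\|^2/2h}$$
whenever $\Omega$ has columns in $L_p$ and $\Xi$ has columns in $L_p^\perp$. So the footprint is zero.

Near $x_0$ we have $\psi=\varphi$, which is linear in $\Xi$. Thus $\nabla\psi(M,0)=(0,F(M))$, and the $\Xi\Xi$-block of $\nabla^2\psi(x_0)$ is zero. Item 2 of Theorem 2 gives (A.6).

(c) Take $F$ from Proposition 2, extended by zero outside its domain, and put
$$Y=F(Z)+\sigma(I-\Gamma\Gamma^*)^{1/2}(E').$$
For each value of $E$, the quotient $(F(M+\sigma E)-F(M))/\sigma$ tends to $\Gamma(E)$. The added noise has a fixed nonsingular covariance after division by $\sigma$. Conditioning on $E$ therefore shows that $(Y-F(M))/\sigma$ converges in total variation to $\Gamma(E)+(I-\Gamma\Gamma^*)^{1/2}(E')$. This limit is standard normal, which gives (A.6).

*Sufficiency: gluing.* Fix $\epsilon>0$ and take $b$ close to one. By compactness, cover $\mathcal K$ by finitely many open balls $B(M_i,r_i)$, each with a local attack and a map $F_i$, such that on $B(M_i,3r_i)$:

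- the distance in (A.6) is at most $\epsilon$ for all small $\sigma$;
- $\|F_i(M)-\Phi(M)\|\le\epsilon$ whenever $M\in\mathcal K$.

Split the data as in [16]:
$$Z_1=Z+\sigma^{1/2}E'',\qquad Z_2=Z-\sigma^{3/2}E''.$$
These matrices are independent with mean $M$. Their noise variances are $\sigma^2+\sigma$ and $\tilde\sigma^2=\sigma^2+\sigma^3$. Select the first $i$ with $\|Z_1-M_i\|<2r_i$. Run the $i$-th attack on $Z_2$ at noise level $\tilde\sigma$, and multiply its output by $\sigma/\tilde\sigma$. If no index qualifies, or if $\tilde\sigma>1$, output $\sigma E'$.

Conditioning on $Z_1$ shows that zero footprint is preserved in cases (a) and (b).

The event $\|Z_1-M\|<\min_ir_i$ has probability $1-o(1)$, uniformly in $M$. On this event, any selected index has $M\in B(M_i,3r_i)$, and some index is selected if $M\in\mathcal K$. Given such a selection, the output is within total variation $\epsilon$ of $(\sigma/\tilde\sigma)F_i(M)+\sigma E'$. By property 2 of $F_i$, the footprint in case (c) is at most $\epsilon+o(1)$. On $\mathcal K$, the mean $(\sigma/\tilde\sigma)F_i(M)$ is within $\epsilon+o(1)$ of $\Phi(M)$.

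Letting $\epsilon$ tend to zero sufficiently slowly with $\sigma$ proves sufficiency and the last assertion of the theorem. ∎

### F. Reach on Meshed Grids

*Proof of Theorem 3.* The left kernel of $M_c$ is spanned by the restriction of $\zeta_c\odot p$ to $c$. If $C^TD_qM=0$, then $q/p$ is therefore constant on each $c\in\mathcal C$. It takes equal values on adjacent branches, so it is constant. Thus $M$ is regular.

By continuity, it suffices to prove $|\langle HX',\Xi\rangle|\le\|M-\Omega\|\|\Xi\|$ for complex pairs of the form (3), with parameter $q$.

Let $t_c$ be the sine of the angle between the complex lines spanned by the restrictions $p_c$ and $q_c$. The unit vector $w=\zeta_c\odot q/\|q_c\|$ satisfies $w^T\Omega=0$ and $\|w^TM\|\ge s_*t_c$. Hence $s_*t_c\le\|M_c-\Omega_c\|$, and
$$\sum_{c\in\mathcal C}t_c^2\le\nu\|M-\Omega\|^2/s_*^2.\tag{A.7}$$

Put $r_e=q_e/p_e$. Choose $\lambda_c$ with $\|p_c-\lambda_cq_c\|=t_c\|p_c\|$, and set $\epsilon_{c,e}=1-\lambda_cr_e$. Then $\sum_{e\in c}|\epsilon_{c,e}|^2\le\ell\gamma^2t_c^2$.

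At each bus $v$, let $f(v)$ be an incident branch that minimizes $|r_e|$. For each other branch $e$ at $v$, choose $c\in\mathcal C$ containing $e$ and $f=f(v)$. Then
$$|1-r_f/r_e|=|\epsilon_{c,f}-(r_f/r_e)\epsilon_{c,e}|\le|\epsilon_{c,f}|+|\epsilon_{c,e}|.$$
A cycle is chosen at most once at each of its buses. Squaring and summing gives
$$\sum_v\sum_{e\ni v}|1-r_{f(v)}/r_e|^2\le4\ell\gamma^2\sum_ct_c^2.\tag{A.8}$$

Since $A^TD_q^{-1}\Xi=0$, we have $\sum_{e\ni v}A_{ev}\Xi_e/(p_er_e)=0$ at every bus. Consequently
$$\langle HX',\Xi\rangle=\sum_v\sum_{e\ni v}\frac{A_{ev}}{p_e}\Big(1-\frac{r_{f(v)}}{r_e}\Big)\langle X'_v,\Xi_e\rangle .$$
Each branch occurs twice in this sum. By Cauchy–Schwarz, (A.7) and (A.8), its modulus is at most
$$\frac R{p_{\min}}\cdot\sqrt2\,\|\Xi\|\cdot\frac{2\gamma\sqrt{\ell\nu}}{s_*}\|M-\Omega\|=\|M-\Omega\|\,\|\Xi\|.\qquad∎$$

*Proof of Corollary 1.* The incidence matrix of a cycle $c$ has rank $|c|-1$ and smallest nonzero singular value $2\sin(\pi/|c|)\ge4/\ell$. The relevant singular value of $M_c$ is therefore at least $4/(\ell p_{\max})$ times the smallest singular value of a $(|c|-1)\times T$ standard normal matrix.

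For a $k\times T$ standard normal matrix with $k\le T$, the smallest singular value is below $\sqrt T-\sqrt k-t$ with probability at most $e^{-t^2/2}$ [19, Theorem II.13]. Take $t^2=2\log(|\mathcal C|/\alpha)$. The assumption on $T$ gives $\sqrt\ell+t\le\sqrt T/2$. By a union bound, Theorem 3 applies with $s_*=2\sqrt T/(\ell p_{\max})$ with probability at least $1-\alpha$. Substituting this value into $R$ gives the stated radius. ∎
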